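# The Computational Threshold for Surge Capacity in Weakly Coupled Counting Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A health system with $N$ patients can be scheduled by solving a fluid linear program and letting every patient follow its solution independently. This policy matches the optimal reward, but it overruns the bed capacity. An optimal policy never does, so the overrun is a price paid for computational efficiency. We determine the worst-case price, including its leading constant. For a ward with $\rho N$ beds and a long horizon $T$, let $\Delta=\sqrt{2\rho(1-\rho)N\ln T}$. The fluid program matches the optimum with $(1+\eta)\Delta$ extra beds. We prove that no polynomial-time method does so with $(1-\eta)\Delta$ extra beds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if all patients are identical, there are two actions, and the population is far larger than the model. More generally, $x\Delta$ extra beds and a loss of $y\Delta/\rho$ patients can be guaranteed efficiently if $x+y>1$, but not if $x+y<1$. When care cannot be refused, the effect is of first order: in the worst case, $x\Delta$ extra beds buy a fraction $x^2$ of the fluid value. The hardness stems from risk pooling rather than integrality, which is why it survives in arbitrarily large populations.

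**Keywords:** Weakly Coupled Counting Dynamic Programs, Fluid Approximation, Surge Capacity, Hardness of Approximation.

## 1 Introduction

Allocating hospital beds across a country is a stochastic control problem with millions of components. D'Aeth et al. (2023) make it tractable by describing each patient as a dynamic program (DP), counting the patients in each state, and passing to a fluid linear program (LP). The randomized policy that they derive from this LP earns at least the optimal expected reward. In exchange, it may exceed the capacities by an amount of order $\sqrt{N\ln N}$, where $N$ is the number of patients. The overrun is visible in their case study, where monthly critical care occupancy under this policy reaches 108%.

Must a planner provide these surge beds? It is easy to see that they can be necessary for attaining the value of the LP. They are never necessary for attaining the true optimum, which by definition is earned within the existing capacity. The question is therefore computational: how many of the beds can be replaced by a better algorithm? There is reason for optimism, since the patients fall into few types and integrality hardly matters in a large population.

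We show that in the worst case no fixed fraction of the beds can be replaced. The critical number for a ward with $\rho N$ beds and $T$ periods is

$$\Delta=\sqrt{2\rho(1-\rho)N\ln T}.$$

For a sense of scale, the 4,122 critical care beds and 52 weeks of the case study give $\Delta\approx180$.

Our contributions are the following.

(i) We prove that it is NP-hard to distinguish systems in which $\eta\Delta$ extra beds suffice to treat everyone from systems in which $(1-\eta)\Delta$ extra beds almost never do. The reduction produces a single patient DP, and its conclusion holds for every $N\ge T^\eta$.

(ii) We determine the trade-off between extra beds and lost patients that polynomial-time policies can guarantee. The fluid LP attains this trade-off, and no efficiently computable relaxation has a better worst-case error.

(iii) We show that, when care cannot be refused, a change of $o(N)$ beds moves the efficiently attainable reward across its entire range, and we determine the curve along which it moves.

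The remainder of this section relates these results to earlier work.

Relaxations of weakly coupled DPs go back to Whittle (1988). Adelman and Mersereau (2008), Bertsimas and Mišić (2016) and Brown and Zhang (2023) compare the strength of particular relaxations. Our lower bound applies to all relaxations that can be solved in polynomial time.

A second line of work fixes the model and lets $N$ grow. Brown and Smith (2020) obtain a total optimality gap of $O(\sqrt N)$. Under non-degeneracy conditions, Zhang and Frazier (2021) and Gast et al. (2021) reduce it to a constant or less. Hong et al. (2026) study constant total gaps for average rewards. Yan et al. (2024) ask whether an efficient algorithm can beat $\sqrt N$ on degenerate instances. They obtain a polylogarithmic gap when the LP optimum is unique, given the solution of a multistage Gaussian program. Our results show that, without structural assumptions, not even the constant of the fluid guarantee can be improved in time polynomial in the model size.

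Our upper bounds use standard ideas, and we include them to fix the constants. They combine the scaled randomized rounding of Raghavan and Thompson (1987) with the inequalities of Hoeffding (1963), much as de Nijs et al. (2017) and D'Aeth et al. (2023) do. Letting most arms follow the LP while the remaining arms restore feasibility is also the idea behind the ID policy of Hong et al. (2024).

The closest lower bounds concern populations that are as complex as the input. Papadimitriou and Tsitsiklis (1999) prove that restless bandits with heterogeneous arms are PSPACE-hard, even with deterministic transitions; see also Guha et al. (2010). Charikar et al. (2011) show that it is NP-hard to distinguish discrepancy zero from discrepancy $\Omega(\sqrt N)$ in set systems on $N$ elements. Hardness of this kind cannot persist when $N$ is much larger than the model. For deterministic patients the LP solution decomposes into polynomially many paths, and rounding costs at most one patient per path.

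We use a different source of non-convexity, namely the square-root economy of scale known as risk pooling (Eppen, 1979). Our reduction starts from Label Cover and decodes short lists of labels, following the set cover reductions of Lund and Yannakakis (1994) and Feige (1998). The new ingredient is a test that enforces short lists through the random fluctuations of the demand for beds.

Section 2 sets up the model, and Section 3 states the results. Section 4 constructs the hard instances, and Section 5 discusses extensions and limitations. All proofs are in the appendix.

**Notation.** We write $z^+=\max\{z,0\}$, and $\mathbf 1[\cdot]$ is the indicator of a condition. The integers modulo $Q$ are $\mathbb Z_Q=\{0,\dots,Q-1\}$.

## 2 Weakly Coupled Dynamic Programs with Surge Capacity

### 2.1 Policies, Plans and Excess

We use the model of D'Aeth et al. (2023), with normalized rewards and consumptions.

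**Definition 1 (Weakly Coupled Counting DP).** *There are $N$ patients, divided into groups, and $T$ periods. The patients of a group are copies of a finite DP whose admissible actions, transition probabilities and rewards may depend on the period. Initial states are independent, and so are the transitions given the actions. Rewards are non-negative and sum to at most 1 along every trajectory of a patient. There are $L$ resources. Resource $l$ has capacity $\rho_lN$ in each period, where $\rho_l\in(0,1)$, and a patient consumes an amount in $[0,1]$ of it that depends on her group, her state, her action and the period.*

All data are rational. Except in Section 3.3, every state admits a *null action* that consumes nothing, such as the denial of care.

**Definition 2 (Policy, Excess, Plan).** *A* policy *selects admissible actions as a possibly randomized function of the entire history. It need not respect the capacities. If $Y_{tl}$ is its total consumption of resource $l$ in period $t$, its* excess *is*

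$$X_l=\max_t\,(Y_{tl}-\rho_lN)^+ .$$

*A policy is* feasible *if all $X_l$ vanish almost surely. A* plan *is a policy under which each patient's actions depend only on her own history and her own independent randomization.*

Let $\theta^{\rm DP}$ be the largest expected total reward of a feasible policy. The fluid LP optimizes over the expected numbers of patients of each group in each state-action pair, and it imposes the capacities in expectation. Let $\theta^{\rm LP}$ be its value. We need two facts from D'Aeth et al. (2023, Theorem 1 and Lemma 3):

- $\theta^{\rm LP}\ge\theta^{\rm DP}$.
- An optimal LP solution defines a plan, the *fluid plan*, with expected reward $\theta^{\rm LP}$ and $\mathbb E[Y_{tl}]\le\rho_lN$ for all $t$ and $l$.

Our main lower bound holds in the simplest case of the model.

**Definition 3 (Single Ward).** *A* single-ward instance *has one group and one resource, with capacity $\rho N$. The actions are 0 (no bed) and 1 (bed). Both are always admissible, and the consumption equals the action.*

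### 2.2 The Safety Margin

We write $\sigma_l=\sqrt{\rho_l(1-\rho_l)N}$ and call

$$\Delta_l=\sigma_l\sqrt{2\ln(TL)}$$

the *safety margin* of resource $l$. We omit $l$ when there is one resource. The following example, which only serves as motivation, shows that optimal solutions of the same LP can need very different numbers of extra beds.

**Example 1 (Risk Pooling).** Each patient is assigned to one of $R$ protocols and then tosses $m$ fair coins. There is one period for each vector $(j_1,\dots,j_R)\in\{1,\dots,m\}^R$. In that period, a patient on protocol $h$ needs a bed if her coin $j_h$ shows heads. The expected demand is always $N/2$, so the fluid LP is indifferent between all assignments.

If everyone follows the same protocol, only $m$ different demands occur, and the peak exceeds $N/2$ by about $\sqrt{(N/2)\ln m}$. If the patients are split evenly, some period combines the worst coin of every protocol. The peak then exceeds $N/2$ by about $R\sqrt{(N/2R)\ln m}=\sqrt{(N/2)\ln m^R}$, which is the full safety margin.

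## 3 The Threshold

### 3.1 Guarantees above the Threshold

We modify a plan in two ways. *Thinning by $d$* sets each patient aside at the outset, independently with probability $d/N$. *Truncating at $(e_l)_l$* acts in each period: while the remaining patients would consume more than $\rho_lN+e_l$ of some resource $l$, a largest consumer of $l$ is set aside. Patients who have been set aside receive the null action from then on.

**Theorem 1 (Above the Threshold).** *For $\eta\in(0,1]$ and $\underline\rho\in(0,1/2]$ there is a constant $C$ with the following property. Suppose that all $\rho_l$ lie in $[\underline\rho,1-\underline\rho]$, that $TL\ge C$ and that $N\ge C\ln(TL)$. Let $e_l\ge0$ and $d\in[0,N]$ satisfy*

$$e_l+\rho_ld\ \ge\ (1+\eta)\Delta_l\qquad\forall l.$$

*(i) The fluid plan thinned by $d$ has expected reward at least $\theta^{\rm LP}-d$. With probability at least $1-(TL)^{-\eta}$, it satisfies $X_l\le e_l$ for all $l$.*

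*(ii) If it is also truncated at $(e_l)_l$, then $X_l\le e_l$ holds surely, and the expected reward is at least $\theta^{\rm LP}-d-\sqrt N\,(TL)^{-\eta}$.*

Thus the safety margin can be paid for in beds, or in patients at the rate of $\rho_l$ beds per patient.

### 3.2 Hardness below the Threshold

Our main result says that an efficient method has to pay the whole margin. The DP in the statement pays 1 to each patient who is alive in the last period. The total reward is therefore $N-D$, where $D$ is the number of deaths.

**Theorem 2 (Below the Threshold).** *Fix a rational $\rho\in(0,1)$ and $\eta\in(0,1)$. A polynomial-time algorithm maps each 3-CNF formula to a patient DP that has a horizon $T$ no smaller than the length of the formula and at most $T^\eta$ states. For every $N\ge T^\eta$, the single-ward instance with $N$ copies of this DP has the following properties.*

*(i) If the formula is satisfiable, some plan has $D=0$ surely and $\mathbb P[X\le\eta\Delta]\ge1-\eta$. Moreover, $\theta^{\rm DP}\ge N-\eta\Delta/\rho$.*

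*(ii) If the formula is unsatisfiable, every policy satisfies*

$$\mathbb P\big[X+\rho D\ge(1-\eta)\Delta\big]\ \ge\ 1-\eta .$$

The patient DP does not depend on $N$, so the hardness does not fade as the population grows. The plan in (i) is itself an optimal solution of the fluid LP. In contrast, (ii) covers all adaptive policies, whatever their running time.

To state the consequences, call a randomized algorithm a *scheduler* if it computes the next actions from the instance and the history, in time polynomial in the size of the instance and in $N$. A scheduler *attains* $(x,y)$ on a class of single-ward instances if both of the following hold uniformly over the class:

- $\mathbb P[X>x\Delta]\to0$ as $T\to\infty$.
- The expected reward is at least $\theta^{\rm DP}-y\Delta/\rho$ for all large $T$.

**Corollary 1 (Efficient Frontier).** *Fix a rational $\rho\in(0,1)$, a rational $\kappa>0$ and $x,y\ge0$. Consider the single-ward instances with $N=\lceil T^\kappa\rceil$. If $x+y>1$, the thinned fluid plan attains $(x,y)$. If $x+y<1$, no scheduler attains $(x,y)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

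The case $y=0$ answers the question of Section 1. For a single group, the violation bound of D'Aeth et al. (2023, Theorem 4) is $\sqrt{(N/2)\ln N}$ times the sum of all consumption coefficients. For $\rho=1/2$ and $\kappa$ close to 1, the first factor is close to $\Delta$. Hence the second factor can be removed, but no scheduler can shrink the first one by any fixed percentage.

The same threshold limits all bounds on the optimal value.

**Corollary 2 (Relaxations).** *Fix a rational $\rho\in(0,1)$, $\eta\in(0,1)$ and $\kappa>0$. On single-ward instances with $N\ge T^\kappa$ and $T$ large,*

$$\theta^{\rm DP}\le\theta^{\rm LP}\le\theta^{\rm DP}+(1+\eta)\Delta/\rho .$$

*Unless $\mathrm P=\mathrm{NP}$, no quantity computable in polynomial time satisfies these inequalities with $1-\eta$ in place of $1+\eta$. This remains true if they are only required for $N=2^T$, with $N$ written in binary.*

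The next result concerns the classical restless bandit. It has $N$ identical arms and rewards in $[0,1]$ per arm and period, and exactly $\rho N$ arms are pulled in each period.

**Corollary 3 (Restless Bandits).** *Fix $\rho\in(0,1)$ with denominator $Q$ and a rational $\kappa>0$. Let $N=Q\lceil T^\kappa\rceil$ and*

$$c_\rho=\frac{\sqrt{2\rho(1-\rho)}}{\min\{\rho,1-\rho\}}.$$

*If $c>c_\rho$, some scheduler has an optimality gap of at most $c\,T\sqrt{N\ln T}$ for all large $T$. If $c<c_\rho$, no scheduler does unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

### 3.3 Mandatory Care

With a null action, missing beds cost only $O(\Delta)$ patients, because each patient who is turned away frees capacity. We now remove this option.

An instance *with a default pathway* has one group, $\rho_l=1/2$ for all $l$, and no null action. Instead, each patient may be placed in the first period on a pathway that earns nothing and always consumes exactly her share, $1/2$, of every resource. Placing everyone on it is feasible. We write $X=\max_lX_l$ and $\Delta=\sqrt{(N/2)\ln(TL)}$.

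**Theorem 3 (First-Order Losses).**

*(i) Let $0<\omega<x^2\le1$. Every instance with a default pathway has a plan, computable in polynomial time, with expected reward $\lfloor\omega N\rfloor\,\theta^{\rm LP}/N$ and $\mathbb P[X>x\Delta]\le(TL)^{1-x^2/\omega}$.*

*(ii) For each $\eta\in(0,1)$, a polynomial-time algorithm maps each 3-CNF formula to a patient DP with a default pathway and $L=2$ such that the following holds for every $N\ge T^\eta$. If the formula is satisfiable, some plan earns $N$ surely and has $\mathbb P[X\le\eta\Delta]\ge1-\eta$. Otherwise, the random total reward $\tilde\theta$ of every policy satisfies*

$$\mathbb P\big[\tilde\theta/N\le(X/\Delta)^2+\eta\big]\ \ge\ 1-\eta .$$

For example, with half of the safety margin a scheduler can guarantee about a quarter of the fluid value. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$ it cannot guarantee more, even on instances where one percent of the margin suffices to earn everything.

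## 4 The Hard Instances

The construction makes the whole population adopt a protocol in each of a sequence of stages. Example 1 suggests how to penalize a policy that spreads the patients over many protocols. We add audits which ensure that concentrating the patients in every stage amounts to solving an NP-hard problem.

### 4.1 Label Cover and Parameters

A Label Cover instance consists of a bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$, an alphabet $\Sigma$, and a map $\psi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\lambda:\mathcal U\cup\mathcal V\to\Sigma$ satisfies the edge $e=(u,w)$ if $\psi_e(\lambda(u))=\lambda(w)$.

**Fact (Arora et al., 1998; Raz, 1998).** *For each $\delta>0$ there are an alphabet $\Sigma$ and a polynomial-time map from 3-CNF formulas to Label Cover instances over $\Sigma$ with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies less than a fraction $\delta$ of the edges.*

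Let $Q$ be the denominator of $\rho$, and fix the constants

$$\mu=\min\{\rho,1-\rho\},\qquad R=\left\lceil\frac{32}{\eta^2}+\frac{3+\log_2Q}{\eta}\right\rceil,\qquad \gamma=\frac1{R^2},\qquad K=\left\lceil\frac2{\eta\rho}\right\rceil .$$

We apply the Fact with $\delta=\gamma/4$ and identify $\Sigma$ with $\mathbb Z_{|\Sigma|}$. By taking disjoint copies of the instance, we may assume that $|\mathcal V|\ge\max\{4,1/\rho\}$.

Put $Z=(|\mathcal U|+1)|\mathcal V||\Sigma|+|\mathcal E||\Sigma|$. Let $m=2^k$ be the smallest power of two that is at least each of $Z$, $2K|\mathcal U|R^{|\Sigma|}$, the length of the formula, and a large constant $m_0(\rho,\eta)$. The horizon is $T=m^{R+1}$.

A patient cannot store $m$ independent coins, but pairwise independent ones will suffice. For a *seed* $\xi=(\xi_0,\dots,\xi_k)\in\mathbb Z_Q^{k+1}$ and $j\in\{0,1\}^k$, define the *coin*

$$\chi_j(\xi)=\mathbf 1\big[(\xi_0+j_1\xi_1+\dots+j_k\xi_k)\bmod Q<\rho Q\big].$$

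Let $\mathcal F$ be the set of maps $f:\Sigma\to\{0,1\}^k$ that take at most $R$ distinct values. Then $|\mathcal F|\le R^{|\Sigma|}m^R$.

### 4.2 The Dynamic Program of a Patient

A patient is either dead, which is absorbing, or in a state $(v,\alpha,\beta,\xi,\nu)$. The components are her *index* $v\in\mathcal V$, her *record* $\alpha\in\Sigma$, her *protocol* $\beta\in\Sigma$, her seed $\xi$ and her *need* $\nu\in\{0,1\}$. Initially $v$ is uniformly distributed and the other components are zero.

A patient with $\nu=1$ who receives action 0 dies. A living patient earns 1 in period $T$. The components $v,\alpha,\beta,\xi$ change only as specified in the following three building blocks.

**Choice block.** A choice block concerns either the record or the protocol. It has $|\Sigma|$ periods for each $w\in\mathcal V$, all with $\nu=0$. In the periods of $w$, action 1 adds one, modulo $|\Sigma|$, to this component of a patient with index $w$. It has no effect on other patients.

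**Audit.** The audit of an edge $e=(u,w)$ and a label $\ell\in\Sigma$ is a single period in which a living patient has $\nu=1$ with probability

$$\rho+\mu\left(\frac{\mathbf 1[\psi_e(\beta)=\ell]}{|\mathcal V|}-\mathbf 1[v=w,\ \alpha=\ell]\right).\tag{1}$$

**Stress round.** Each living patient draws a fresh uniform seed. The round then has one period for each $f\in\mathcal F$, in which her need is $\nu=\chi_{f(\beta)}(\xi)$.

The horizon begins with a choice block for the record. Then follows one *stage* for each $u\in\mathcal U$, which consists of:

1. a choice block for the protocol;
2. the audits of all edges at $u$ and all labels;
3. $K$ stress rounds.

The remaining periods up to $T$ are idle, with $\nu=0$. Each transition first applies the deterministic effects of the action and then makes the random draws for the next period.

The records store a labeling of $\mathcal V$, spread across the population. The audits force any widely used protocol to agree with the records. The stress rounds penalize the policy if no protocol is widely used.

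## 5 Extensions

**Several Resources and Stationary Dynamics.** For fixed $L$ we have $\ln(TL)\sim\ln T$, and Theorem 2 applies to any one resource while the others are left unused. Each of the conditions in Theorem 1 is therefore needed separately. Adding the period to the state makes the hard DP stationary and multiplies its number of states by $T$.

**Scope of the Results.** The lower bounds concern the worst case as $T$ grows, and they rest on the stated complexity assumptions. They do not show that the instance of D'Aeth et al. (2023) is hard, and they leave open the boundary $x+y=1$. They do show that any better guarantee must exploit structure beyond a large population of identical patients.

**Choosing among Fluid Optima.** Lemma 1 below bounds the excess of a plan in terms of the number of different demands that it generates. It is thus useful to prefer LP solutions that standardize care, although Theorem 2 shows that finding the best one is hard. It would be valuable to identify clinical models in which this selection is tractable.

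## Appendix: Proofs

For a given plan, call two pairs $(t,l)$ and $(t',l)$ *equivalent* if almost surely every patient consumes the same amount of resource $l$ in periods $t$ and $t'$. The *exposure* of the plan is the number of equivalence classes.

**Lemma 1.** *For $\eta\in(0,1]$ and $\underline\rho\in(0,1/2]$ there is a constant $C$ with the following property. Let all $\rho_l$ lie in $[\underline\rho,1-\underline\rho]$. Consider a plan with expected reward $\theta$, with $\mathbb E[Y_{tl}]\le\rho_lN$ for all $t,l$, and with exposure at most $M$, where $M\ge C$ and $N\ge C\ln M$. Let $e_l\ge0$ and $d\in[0,N]$ satisfy $e_l+\rho_ld\ge(1+\eta)\sigma_l\sqrt{2\ln M}$ for all $l$. Then both conclusions of Theorem 1 hold for this plan, with $\theta$ and $M$ in place of $\theta^{\rm LP}$ and $TL$.*

**Proof of Lemma 1.** Since $\theta\le N$, the thinned plan earns at least $(1-d/N)\theta\ge\theta-d$.

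Fix $(t,l)$, omit the index $l$, and let $Y$ be the consumption under the thinned plan. Put

$$z=(1+\eta)\sqrt{2\ln M},\qquad s=z/\sigma,\qquad p=\rho-\min\{\rho d,z\sigma\}/N .$$

Then $Y$ is a sum of $N$ independent variables in $[0,1]$, and we have $\mathbb E[Y]\le pN$ and $\rho N+e\ge pN+z\sigma$. Convexity and the inequality of arithmetic and geometric means give $\mathbb E[\exp(sY)]\le(1-p+p\exp(s))^N$. On $[0,s]$, the second derivative of $\tau\mapsto\ln(1-p+p\exp(\tau))$ is at most $p(1-p)\exp(s)$. Markov's inequality therefore yields, for all $b\ge0$,

$$\mathbb P[Y\ge\rho N+e+b]\le\exp\left(-z^2-sb+\frac{z^2}2\cdot\frac{p(1-p)\exp(s)}{\rho(1-\rho)}\right).$$

Both $s$ and $\rho-p$ are $O(C^{-1/2})$, so the last fraction tends to 1 uniformly as $C$ grows. Since $(1+\eta)^2>1+2\eta$, a large $C$ ensures $s\le1$ and

$$\mathbb P[Y\ge\rho N+e+b]\le M^{-1-2\eta}\exp(-sb).\tag{2}$$

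Equivalent pairs remain equivalent after thinning. Taking $b=0$ and a union bound over the classes proves (i).

For (ii), couple the truncated policy with the thinned plan so that each patient has the same trajectory under both until she is set aside. Whenever the remaining patients would consume more than $\rho N+e$, their largest consumer uses more than $\rho$. Hence at most $\lceil(Y-\rho N-e)^+/\rho\rceil$ patients are set aside at the pair $(t,l)$. By (2), the expectation of this number is at most

$$\sum_{i\ge0}M^{-1-2\eta}\exp(-s\rho i)\ \le\ \frac{2}{s\rho}M^{-1-2\eta}\ \le\ \frac{\sqrt N}{\underline\rho}M^{-1-2\eta},$$

where we used $z\ge1$ and $2\sigma\le\sqrt N$.

The set of remaining patients only shrinks, so nobody is set aside at a pair that is equivalent to an earlier one. The expected total number set aside by truncation is thus at most $\sqrt NM^{-2\eta}/\underline\rho$, which is at most $\sqrt NM^{-\eta}$ for large $C$. Each of these patients loses a reward of at most 1. □

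**Proof of Theorem 1.** Apply Lemma 1 to the fluid plan with $M=TL$. □

From now on we use the parameters of Section 4. Asymptotic statements refer to $m\to\infty$ with $\rho$ and $\eta$ fixed. They are uniform in the formula, in the policy and in $N\ge m^3$, and $m_0$ is chosen large enough for all of them. We have $\Delta=\sigma\sqrt{2(R+1)\ln m}$, and therefore

$$\Delta=o(N/m).\tag{3}$$

**Lemma 2.** *Let $z=\sqrt{2(1-1/R)\ln m}$, and suppose that $n\ge m^3/(2R)$ patients draw independent uniform seeds. With probability $1-o(1)$, there is a $j\in\{0,1\}^k$ such that at least $\rho n+z\sqrt{\rho(1-\rho)n}$ of them have $\chi_j=1$.*

**Proof of Lemma 2.** Let $j\ne j'$. The difference of the linear forms that define $\chi_j$ and $\chi_{j'}$ does not involve $\xi_0$ and has a coefficient $\pm1$. The two forms are therefore jointly uniform on $\mathbb Z_Q^2$. Hence the $m$ counts $S_j$ of patients with $\chi_j=1$ are pairwise independent binomial variables with parameters $n$ and $\rho$.

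Let $q$ be the probability that $S_j$ reaches the stated level. For $z\ge3$, the standard normal tail at $z$ is at least $\exp(-z^2/2)/(3z)$. The Berry–Esseen theorem thus gives

$$q\ \ge\ \frac{m^{-1+1/R}}{3z}-O(m^{-3/2}),$$

so $mq\to\infty$. The number of indices $j$ that reach the level has mean $mq$ and variance at most $mq$. By Chebyshev's inequality, it vanishes with probability at most $1/(mq)$. □

**Proof of Theorem 2.** We first check the size of the DP. There are $Z\le m$ choice and audit periods and at most $K|\mathcal U|R^{|\Sigma|}m^R\le m^{R+1}/2$ stress periods. They fit into the horizon, and the last period is idle. The number of states is

$$2|\mathcal V||\Sigma|^2Q^{k+1}+1\ \le\ m^{2+\log_2Q}.$$

By the choice of $R$, both this number and $m^3$ are at most $T^\eta$. The DP can be written down in polynomial time because $R$, $Q$ and $|\Sigma|$ are constants.

*Part (i).* Let $\lambda$ satisfy all edges. Consider the plan that sets the record of a patient with index $v$ to $\lambda(v)$, sets every protocol to $\lambda(u)$ in stage $u$, and otherwise assigns a bed exactly when $\nu=1$. Nobody dies under this plan.

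In a choice period, a patient uses a bed with probability at most $1/|\mathcal V|\le\rho$. In a stress period she does so with probability $\rho$. The same is true in the audit of $e=(u,w)$ and $\ell$, since the bracket in (1) has expectation

$$\big(\mathbf 1[\psi_e(\lambda(u))=\ell]-\mathbf 1[\lambda(w)=\ell]\big)/|\mathcal V|=0 .$$

Within a stress round of stage $u$, all periods $f$ with the same value $f(\lambda(u))$ are equivalent. The idle periods are equivalent as well. The exposure is therefore at most $Z+K|\mathcal U|m+1\le m^2$.

We apply Lemma 1 with $M=m^2$ and with 1 in place of $\eta$. The margin that it requires is

$$4\sigma\sqrt{\ln m}=\Delta\sqrt{8/(R+1)}\le\eta\Delta/2 .$$

The choice $e=\eta\Delta/2$ and $d=0$ gives $\mathbb P[X>\eta\Delta]\le m^{-2}\le\eta$. The choice $e=0$ and $d=\eta\Delta/(2\rho)$, with truncation, gives a feasible policy that earns at least $N-d-\sqrt N/m^2\ge N-\eta\Delta/\rho$.

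*Part (ii).* Fix any policy. We prove the stronger statement in which the maximum defining $X$ ranges only over audit and stress periods. The desired inequality holds whenever $D>\Delta/\rho$. We may therefore abandon the analysis of a trajectory as soon as more than $\Delta/\rho$ patients have died.

*Step 1: The records determine an inconsistent stage.* Since $|\mathcal V|\le m$ and $N\ge m^3$, Hoeffding's inequality shows that, except with probability

$$m\exp(-2N/m^2)=o(1),\tag{4}$$

every index is held by at most $2N/|\mathcal V|$ patients. Assume that this is the case.

The records are fixed after the first choice block. For $w\in\mathcal V$, let $\Lambda_w$ be the set of labels $\ell$ such that at least $\gamma N/(2|\mathcal V|)$ patients have index $w$ and record $\ell$ at that time. Then $|\Lambda_w|\le4/\gamma$.

We claim that some $u\in\mathcal U$ has the following property:

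$$\text{for every }\beta\in\Sigma\text{ there is an edge }e=(u,w)\text{ with }\psi_e(\beta)\notin\Lambda_w.\tag{5}$$

Otherwise, give each $u$ a label whose images lie in the lists of all its neighbours, and give each $w$ with a non-empty list a uniform element of $\Lambda_w$. Every edge is then satisfied with probability at least $\gamma/4$. Some labeling thus satisfies at least a fraction $\gamma/4$ of the edges, which contradicts the Fact.

Fix the first $u$ that satisfies (5). It is determined before any stage begins. Condition on the history up to the last actions of the choice block of stage $u$. Either some protocol is now held by at least $\gamma N$ living patients, or none is. Steps 2 and 3 treat these two cases.

*Step 2: A widely used protocol fails an audit.* Suppose that at least $\gamma N$ living patients hold the protocol $\beta$. Choose $e=(u,w)$ as in (5) and put $\ell=\psi_e(\beta)$. Condition on the history just before the needs are drawn for the audit of $e$ and $\ell$. Let $D'\le\Delta/\rho$ be the number of deaths so far.

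At least $\gamma N-D'$ living patients hold $\beta$, and fewer than $\gamma N/(2|\mathcal V|)$ have index $w$ and record $\ell$. Put $g=\mu\gamma N/(8m)$. By (1), the expected number of patients in need is at least

$$\rho(N-D')+\frac{\mu}{|\mathcal V|}\Big(\frac{\gamma N}2-D'\Big)\ \ge\ \rho N+4g-2\Delta .$$

By (3), we have $g\ge\Delta/\rho\ge\Delta$, so this expectation is at least $\rho N+2g$. The needs are conditionally independent. By Hoeffding's inequality, at least $\rho N+g$ patients are in need, except with probability $\exp(-2g^2/N)=o(1)$.

Each of these patients receives a bed or dies. Hence $X+D\ge g$, and so $X+\rho D\ge\rho g\ge\Delta$.

*Step 3: Dispersed protocols fail the stress rounds.* Suppose instead that every protocol is held by fewer than $\gamma N$ living patients. This remains true for the rest of the stage. Let $D_i$ be the number of deaths before its $i$-th stress round, and let $D_{K+1}$ be the number after the last one. Condition on the history just before the seeds of round $i$ are drawn, and assume that $D_i\le\Delta/\rho$. By (3), we then have $D_i\le N/R$.

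Weight each label by the number of living patients who hold it as their protocol. Partition $\Sigma$ into $R$ parts by adding the labels one at a time to a currently lightest part. The weights of two parts never differ by more than $\gamma N$. The final weights $n_1,\dots,n_R$ therefore satisfy

$$n_h\ \ge\ \frac{N-D_i}R-\gamma N\ \ge\ \frac NR\Big(1-\frac2R\Big).$$

The partition does not depend on the new seeds, so Lemma 2 applies to each part. With probability $1-o(1)$, it provides a coin $j_h$ for every part $h$. The map $f$ that sends each label of part $h$ to $j_h$ belongs to $\mathcal F$. Among the patients alive at the start of the round, the number with $\chi_{f(\beta)}(\xi)=1$ is at least

$$\begin{aligned}\sum_{h=1}^R\Big(\rho n_h+z\sqrt{\rho(1-\rho)n_h}\Big)&\ \ge\ \rho(N-D_i)+\Delta\sqrt{\frac{(R-1)(R-2)}{R(R+1)}}\\&\ \ge\ \rho(N-D_i)+(1-\eta/2)\Delta .\end{aligned}$$

The last step holds because the fraction under the root lies in $[1-4/R,1]$ and $R\ge8/\eta$.

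Each of these patients either occupies a bed in period $f$ or dies during the round. Their number is thus at most $\rho N+X+D_{i+1}-D_i$. Since $D_i\le D$, we obtain

$$X+\rho D+(D_{i+1}-D_i)\ \ge\ (1-\eta/2)\Delta .\tag{6}$$

As $K$ is a constant, with probability $1-o(1)$ either $D>\Delta/\rho$, or $D\le\Delta/\rho$ and (6) holds for all $i=1,\dots,K$. In the latter case, some round satisfies $D_{i+1}-D_i\le\Delta/(\rho K)\le\eta\Delta/2$. For this round, (6) gives $X+\rho D\ge(1-\eta)\Delta$.

The exceptional events of the three steps have total probability $o(1)$, which is at most $\eta$ for $m\ge m_0$. □

**Proof of Corollary 1.** If $x+y>1$, apply Theorem 1(i) with $e=x\Delta$, $d=y\Delta/\rho$ and $\eta=\min\{1,x+y-1\}$.

If $x+y<1$, choose $\eta\le\min\{\kappa,1/4\}$ so small that $(1-2\eta)(1-\eta-x)\ge y+2\eta$. Run a scheduler that attains $(x,y)$ on the instance of Theorem 2 for a sufficiently long formula.

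For a satisfiable formula, part (i) and the reward guarantee give $\mathbb E[D]\le(y+\eta)\Delta/\rho$. For an unsatisfiable formula, part (ii) and $\mathbb P[X>x\Delta]\le\eta$ show that $\rho D\ge(1-\eta-x)\Delta$ with probability at least $1-2\eta$. In that case $\mathbb E[D]\ge(y+2\eta)\Delta/\rho$.

The two bounds differ by more than 1, and $0\le D\le N$. The average of $O(N^2)$ simulated runs therefore decides satisfiability with bounded error in polynomial time. □

**Proof of Corollary 2.** The upper bound on $\theta^{\rm LP}$ follows from Theorem 1(ii), applied with $\eta/2$ in place of $\eta$, $e=0$ and $d=(1+\eta/2)\Delta/\rho$.

For the lower bound, apply Theorem 2 with $\eta'=\eta/4$ and $N=2^T$. Satisfiable formulas give $\theta^{\rm DP}\ge N-\eta'\Delta/\rho$. Since feasible policies have $X=0$, unsatisfiable formulas give $\theta^{\rm DP}\le N-(1-\eta')^2\Delta/\rho$. These bounds differ by at least $(1-3\eta/4)\Delta/\rho$. An upper bound on $\theta^{\rm DP}$ with error at most $(1-\eta)\Delta/\rho$ would thus decide satisfiability. □

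**Proof of Corollary 3.** For the upper bound, solve the fluid LP with the budget imposed as an equality. Its value is at least the optimum, and its plan pulls $\rho N$ arms in expectation in each period. Regard pulling and resting as two resources with capacities $\rho N$ and $(1-\rho)N$, divide the rewards by $T$, and add a fictitious null action. Apply the truncated case of Lemma 1 with $M=2T$, $e_1=e_2=0$ and $d=(1+\eta)\sigma\sqrt{2\ln(2T)}/\mu$.

Among the remaining arms, at most $\rho N$ are pulled and at most $(1-\rho)N$ rest. The arms that were set aside can therefore complete the number of pulls to exactly $\rho N$. The gap is at most $T(d+\sqrt N)$, which is below $c\,T\sqrt{N\ln T}$ for small $\eta$ and large $T$.

For the lower bound, we may assume $\rho\le1/2$ by exchanging the two actions. Take the DP of Theorem 2 with $\eta\le\kappa$, and denote its horizon by $T_0$. Extend the horizon to $T=\lceil T_0/\eta\rceil$ by idle periods, and replace the rewards by a payment of 1 to each living arm in each added period. The total reward is then $(T-T_0)(N-D)$. Write $\Delta_0=\sigma\sqrt{2\ln T_0}$.

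If the formula is unsatisfiable, every policy with exactly $\rho N$ pulls per period has $\mathbb E[D]\ge(1-\eta)^2\Delta_0/\rho$.

If it is satisfiable, we add pulls to the feasible policy from the proof of Theorem 2(i). Outside choice periods, additional pulls are harmless. In a choice period of $w$, they are harmless on arms with other indices. Unless the event in (4) occurs, there are at least $N/2\ge\rho N$ such arms, because $|\mathcal V|\ge4$. That event adds at most $Nm\exp(-2N/m^2)\le1$ to the expected number of deaths. Hence some policy with exactly $\rho N$ pulls per period has $\mathbb E[D]\le\eta\Delta_0/\rho+1$.

The bounds on the optimal value in the two cases differ by $(1-O(\eta)-o(1))\,c_\rho T\sqrt{N\ln T}$. For small $\eta$, a scheduler with constant $c<c_\rho$ distinguishes the cases by simulation, as in the proof of Corollary 1. □

**Proof of Theorem 3.** For (i), let a fixed set of $\lfloor\omega N\rfloor$ patients follow the fluid plan, and place all others on the default pathway. The expected reward is as stated. Each $Y_{tl}$ has mean at most $N/2$ and at most $\omega N$ independent random summands. Hoeffding's inequality gives

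$$\mathbb P[Y_{tl}>N/2+x\Delta]\le\exp\big(-2x^2\Delta^2/(\omega N)\big)=(TL)^{-x^2/\omega},$$

and the union bound completes the argument.

For (ii), take the DP of Theorem 2 with $\rho=1/2$ and parameter $\eta/3$, and denote its horizon by $T_0$. We modify it as follows.

- A new first period precedes the draw of the indices. In it, each patient is either enrolled in this DP or placed on the default pathway. Thus $T=T_0+1$.
- In audit and stress periods, the only admissible action of an enrolled patient is $\nu$. She consumes $\nu$ units of resource 1 and $1-\nu$ units of resource 2.
- In all other periods, every patient consumes $1/2$ of each resource.

Nobody can die, so $\tilde\theta$ equals the number $N'$ of enrolled patients.

If the formula is satisfiable, enroll everyone and use the plan from the proof of Theorem 2(i). It generates at most $2m^2$ different loads, each with mean $N/2$. By Hoeffding's inequality and $R\ge32/\eta^2$, we have $\mathbb P[X>\eta\Delta]\le2m^2T^{-\eta^2}\le\eta$.

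If the formula is unsatisfiable, condition on the enrolled set. The claim is trivial when $N'\le\eta N$. Otherwise $N'\ge\eta T^\eta\ge T_0^{\eta/3}$, and the policy acts on the enrolled patients as a policy for the instance of Theorem 2 with $D=0$. By the stronger statement proved in part (ii) of that theorem, with probability at least $1-\eta/3$ some audit or stress period has at least

$$N'/2+(1-\eta/3)\sqrt{(N'/2)\ln T_0}$$

enrolled patients in need. The other patients consume $(N-N')/2$ units of resource 1. Hence, for large $m$,

$$\Big(\frac X\Delta\Big)^2\ \ge\ (1-\eta/3)^2\,\frac{\ln T_0}{\ln(2T_0+2)}\cdot\frac{N'}N\ \ge\ \frac{N'}N-\eta .\qquad\square$$
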